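# When is the optimal wealth a martingale under every martingale measure of finite generalized entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u$ be an increasing, strictly concave, differentiable utility function on the real line, with $u(0)=0$, that satisfies the Inada conditions and has reasonable asymptotic elasticity. We consider semimartingale markets in which the maximal expected utility is smaller than $u(+\infty)$. Frittelli proved that the optimal gain has nonpositive expectation under every separating measure of finite generalized entropy. We determine the utility functions for which this becomes an equality on the $\sigma$-martingale measures.

The optimal wealth is a martingale under all $\sigma$-martingale measures of finite generalized entropy, in every such market, if and only if $u'(ca)\,|u(-a)|=O(u'(a))$ as $a\to+\infty$ for some $c>1$. For the class of markets with continuous prices, the necessary and sufficient condition is a strictly weaker integral test. Sufficiency comes from a maximal inequality for the optimal wealth, and necessity from explicit markets with one bounded asset.

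**Keywords:** *Utility Maximization, Incomplete Markets, Martingale Property, Maximal Inequality, Convex Duality.*

**JEL classification:** G11, G12, G13

**AMS classification:** 60G44, 60G48, 91G10

**Running title:** Martingale property of the optimal wealth

## 1 Introduction

By a *market* we mean a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfying the usual conditions, together with an $\mathbb R^d$-valued càdlàg semimartingale $X$ of discounted prices. Only the increments of $X$ matter, so we take $X_0=0$. An $X$-integrable predictable process $H$ is *admissible* if the stochastic integral $H\cdot X$ is bounded below by a constant. Put

$$K\triangleq\{(H\cdot X)_T\mid H\text{ admissible}\},\qquad M\triangleq\{Q\ll P\mid K\subseteq L^1(Q),\ E_Q[f]\le0\ \ \forall f\in K\}.$$

The probabilities in $M$ are the *separating measures*. They are exactly those $Q\ll P$ under which every admissible integral is a supermartingale. For locally bounded $X$ they are the local martingale measures ([13], Lemma 1). We write $\varphi$ for $dQ/dP$, $E$ for $E_P$, and $\mathbb P$ for the set of probabilities equivalent to $P$.

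The following assumptions on $u:\mathbb R\to\mathbb R$ hold in the whole paper. The function $u$ is increasing, strictly concave and differentiable, with $u'(-\infty)=+\infty$ and $u'(+\infty)=0$. It is normalized by $u(0)=0$. It has reasonable asymptotic elasticity in the sense of Schachermayer [21]:

$$\limsup_{x\to+\infty}\frac{xu'(x)}{u(x)}<1,\qquad\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)}>1.\tag{1}$$

For $a,y\ge0$ set

$$\hat u(a)\triangleq-u(-a),\qquad\Phi(y)\triangleq\sup_{s\in\mathbb R}\{u(s)-sy\}\ge0 .$$

By Propositions 1 and 2 of [13], every probability density $\varphi$ satisfies

$$E\Phi(\lambda\varphi)<+\infty\text{ for one }\lambda>0\iff E\Phi(\lambda\varphi)<+\infty\text{ for all }\lambda>0.\tag{2}$$

The pricing measures of interest are those of *finite generalized entropy*:

$$M_\Phi\triangleq\{Q\in M\mid E\Phi(\varphi)<+\infty\},\qquad M_\Phi^\sigma\triangleq\{Q\in M_\Phi\mid X\text{ is a }\sigma\text{-martingale under }Q\}.$$

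These two sets coincide when $X$ is locally bounded.

Let $K_\Phi$ be the cone of $(-\infty,+\infty]$-valued random variables $f$ such that $f\in L^1(Q)$ and $E_Q[f]\le0$ for all $Q\in M_\Phi$. The primal and dual value functions are

$$U(x)\triangleq\sup\{Eu(x+f)\mid f\in K_\Phi,\ u^-(x+f)\in L^1(P)\},\qquad V(\lambda)\triangleq\inf_{Q\in M_\Phi}E\Phi(\lambda\varphi).$$

We use the conventions $\Phi'(0)=-\infty$ and $0\cdot\infty=0$. We call a market *viable* if $\sup_{f\in K}Eu(x+f)<u(+\infty)$ for some $x\in\mathbb R$. Our starting point is the following result.

**Theorem 1** (Frittelli [13], Theorem 1 and Proposition 3) *In a viable market, for each $x\in\mathbb R$ there are $\lambda_x>0$ and $Q_x\in M_\Phi$, with density $\varphi_x$, such that*

$$f_x\triangleq-x-\Phi'(\lambda_x\varphi_x)\in K_\Phi,\qquad E_{Q_x}[f_x]=0,\qquad u(x+f_x)\in L^1(P),$$

$$\sup_{f\in K}Eu(x+f)=U(x)=Eu(x+f_x)=\lambda_xx+E\Phi(\lambda_x\varphi_x)=\lambda_xx+V(\lambda_x).$$

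*If $M_\Phi\cap\mathbb P\ne\emptyset$, then $Q_x\sim P$.*

Thus $u'(x+f_x)=\lambda_x\varphi_x$. Since $f_x=+\infty$ on $\{\varphi_x=0\}$, every $Q\in M_\Phi$ is absolutely continuous with respect to $Q_x$.

For $Q\ne Q_x$, Theorem 1 gives only $E_Q[f_x]\le0$. We ask when its conclusion $f_x\in K_\Phi$ can be strengthened to

$$f_x\in K^0_\Phi\triangleq\{f\in K_\Phi\mid E_Q[f]=0\ \ \forall Q\in M_\Phi^\sigma\}.$$

This is known to be possible for exponential utility and locally bounded prices [15], and to be impossible for some other utility functions [22]. The complete answer is expressed through one function, which compares the two tails of $u$.

**Definition 1** *For $a,b>0$ let*

$$e(b)\triangleq\frac{bu'(b)}{u(b)},\qquad\rho(a)\triangleq\frac{au'(a)}{\hat u(a)},\qquad\Gamma(a)\triangleq\inf_{b>0}\left\{\frac ab+\frac{\rho(a)}{e(b)}\right\}.$$

*The limit condition $L(u)$ and the integral condition $I(u)$ are*

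$$L(u):\ \ \liminf_{a\to+\infty}\Gamma(a)>0,\qquad\qquad I(u):\ \ \int_1^{+\infty}\Gamma(a)\,\frac{da}a=+\infty .$$

More explicit forms are given in Section 1.2. In particular, $L(u)$ means that $u'(ca)\hat u(a)=O(u'(a))$ for some $c>1$, and it is strictly stronger than $I(u)$. We can now state our main result.

**Theorem 2** *Let $u$ satisfy the standing assumptions and let $x\in\mathbb R$. In every viable market:*

*i) There is a predictable process $H$, $X$-integrable under $Q_x$, such that the optimal wealth $W\triangleq x+H\cdot X$ is a $Q_x$-martingale with $W_T=x+f_x$, $Q_x$-a.s. It is a supermartingale under every $Q\in M_\Phi$.*

*ii) If $L(u)$ holds, then $\sup_{t\le T}W_t\in L^1(Q)$ for every $Q\in M_\Phi$, and $W$ is a martingale under every $Q\in M^\sigma_\Phi$. In particular $f_x\in K^0_\Phi$.*

*iii) If $I(u)$ holds and $X$ is continuous, then $W$ is a martingale under every $Q\in M_\Phi$. In particular $f_x\in K^0_\Phi$.*

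*Conversely:*

*iv) If $L(u)$ fails, there is a viable market with $d=1$ and $X$ bounded in which $f_x\in K$ and $E_Q[f_x]<0$ for some martingale measure $Q\in M_\Phi\cap\mathbb P$. In this market no element of $K^0_\Phi$ attains $U(x)$.*

*v) If $I(u)$ fails, there is a market as in iv) in which $X$ is also continuous.*

*Hence $K_\Phi$ can be replaced by $K_\Phi^0$ in Theorem 1 for all viable markets if and only if $L(u)$ holds, and for all viable markets with continuous prices if and only if $I(u)$ holds.*

The proof has three steps. First, the relation $u'(W_T)=\lambda_x\varphi_x$ makes it unlikely, under $P$, that the optimal wealth reaches a high level and then ends low (Lemma 3). Second, Fenchel's inequality transfers this estimate to every $Q\in M_\Phi$, simultaneously on all dyadic scales (Theorem 3). Third, when the resulting bound is too weak, the near minimizers in the definition of $\Gamma$ provide the parameters of a counterexample (Proposition 4).

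Two different conditions appear because a continuous wealth process has to pass through every scale, while a process with jumps can skip scales.

### 1.1 The set $K^0_\Phi$

We describe what is gained by the smaller domain.

a) (A linear domain.) If $X$ is locally bounded, then $K_\Phi^0=K_\Phi\cap(-K_\Phi)$ is a vector space. In cases ii) and iii), the opposite of the optimal position also satisfies the budget constraint, and all pricing measures in $M_\Phi$ value the optimal payoff at its cost $x$. In the markets of iv) and v), an equivalent martingale measure of finite generalized entropy values that payoff strictly below its cost.

b) (The dual problem.) Let $d_\Phi(y,z)=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)$, with $d_\Phi(0,0)=0$. Substituting $-\Phi'(\lambda_x\varphi_x)=x+f_x$ gives, for $Q\in M_\Phi$ and $\mu>0$,

$$\mu x+E\Phi(\mu\varphi)-U(x)=E\,d_\Phi(\mu\varphi,\lambda_x\varphi_x)-\mu E_Q[f_x].$$

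Therefore $f_x\in K^0_\Phi$ is equivalent to the identity

$$E\Phi(\lambda_x\varphi)=V(\lambda_x)+E\,d_\Phi(\lambda_x\varphi,\lambda_x\varphi_x)\qquad\forall Q\in M_\Phi^\sigma .$$

This is a Pythagorean identity of the kind studied by Csiszár [9]. Theorem 1 yields only "$\ge$".

c) (Approximation.) Suppose that $X$ is continuous, $I(u)$ holds and $M_\Phi\cap\mathbb P\neq\emptyset$. Let $\tau_n=\inf\{t\mid|W_t-x|\ge n\}\wedge T$. The gains $W_{\tau_n}-x$ are bounded and belong to $K\cap(-K)$. By iii), they converge to $f_x$ in $L^1(Q)$ for every $Q\in M_\Phi$. In contrast with the approximation in [13], Theorem 1 vi), no wealth is thrown away and one sequence works for all $Q$.

d) (The role of $M^\sigma_\Phi$.) For general $X$, equality cannot be required on all of $M_\Phi$, even for exponential utility. Take a one-period market in which $X_T+1$ is exponentially distributed with mean $2$. Then $K=\{hX_T\mid h\ge0\}$ and $f_x=hX_T$ for some $h>0$. Any $Q$ with bounded density and $E_Q[X_T]<0$ belongs to $M_\Phi$.

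### 1.2 Equivalent formulations of the conditions $L(u)$ and $I(u)$

The next proposition is proved in Section 2.1.

**Proposition 1** *(a) $L(u)$ holds if and only if*

$$\limsup_{a\to+\infty}\frac{u'(ca)\,\hat u(a)}{u'(a)}<+\infty\quad\text{for some }c>1.\tag{3}$$

*(b) $I(u)$ holds if and only if $\sum_{j\ge0}\Gamma(2^j)=+\infty$. In particular $L(u)$ implies $I(u)$.*

*(c) Suppose that $u(+\infty)<+\infty$ and that $bu'(b)$ is nonincreasing for large $b$. Define $\beta(a)$ by $u'(\beta(a))=u'(a)/\hat u(a)$. Then*

$$L(u)\iff\beta(a)=O(a),\qquad\qquad I(u)\iff\int^{+\infty}\frac{da}{\beta(a)}=+\infty.$$

*(d) If $\liminf_{b\to+\infty}u'(2b)/u'(b)>0$, then $I(u)$ fails.*

By (d), a power or logarithmic right tail always allows a counterexample with continuous prices, whatever the left tail.

In the following examples $u$ is bounded above and $u'(-2a)/u'(-a)\to+\infty$, so (1) holds.

1. Suppose that $u$ is $C^2$ and $0<r_0\le-u''/u'\le r_1$. Then $u'(ca)/u'(a)\le\exp(-r_0(c-1)a)$ and $\hat u(a)=O(\exp(r_1a))$. Hence (3) holds with $c=1+r_1/r_0$. This covers exponential utility and all finite sums of exponential utilities.

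2. Let $p,r>0$, and let $u'(a)=\exp(-a^p)$ and $u'(-a)=\exp(a^r)$ for $a\ge0$. For large $a$ we have $\beta(a)^p=a^p+\ln\hat u(a)$, and $\ln\hat u(a)\sim a^r$. Both conditions hold if $r\le p$, and both fail if $r>p$.

3. Let $s\ge0$, and let $u'(a)=\exp(-a)$ and $u'(-a)=\exp\big(a(\ln(3+a))^s\big)$ for $a\ge0$. For large $a$, $\beta(a)=a+\ln\hat u(a)$ is of order $a(\ln a)^s$. So $L(u)$ holds only for $s=0$, while $I(u)$ holds exactly for $s\le1$. For $0<s\le1$ the martingale property holds in all viable markets with continuous prices and fails in a market with bounded, discontinuous prices.

### 1.3 On the existing literature

For utility functions on the real line, the dual problem was solved by Bellini and Frittelli [3]. The primal problem was solved under (1) by Schachermayer [21] and Frittelli [13].

The closest results to ours concern exponential utility and locally bounded prices. Delbaen, Grandits, Rheinländer, Samperi, Schweizer and Stricker [11] proved, under a reverse Hölder inequality, that the optimal wealth is a martingale under all local martingale measures of finite entropy. Kabanov and Stricker [15] removed that hypothesis; see also Grandits and Rheinländer [14]. Schachermayer [22] then proved the supermartingale property for all utility functions satisfying (1), and showed by example that the martingale property can fail.

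Later work has used the supermartingale property as its benchmark. It has been obtained for prices that are not locally bounded (Biagini and Frittelli [6], [7]), for unbounded endowments (Owen and Žitković [19], Rásonyi [20]) and for robust preferences (Owari [18]). Biagini and Černý [4], [5] obtained it under hypotheses weaker than (1), in the Orlicz space framework of [8]. The accounts in [4] and [18] present the martingale property as a feature of exponential utility that is lost in general. We know of no earlier characterization of the utility functions that have it, nor of the difference between continuous and discontinuous prices.

Our contribution is Theorem 2 ii)–v), together with Theorem 3. Item i) is a variant of known results. We prove it because we assume neither local boundedness nor $Q_x\sim P$. The idea of deriving the supermartingale property from an approximating sequence is taken from [4].

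We borrow two further ideas. Detecting a strict local martingale through the tail of its maximum goes back to Azéma, Gundy and Yor [2]. Our counterexamples follow the tradition of [12] and [22]: a process bounded below is a true martingale under one martingale measure but not under another, and $P$ is chosen to make it optimal. The new point in them is the choice of parameters, which reaches the exact threshold.

We do not weaken (1), and we keep the class of admissible strategies of [13]. Theorem 3, however, does not refer to that class; see Remark 1.

## 2 Proofs and independent results

We use three standard facts, valid under any probability $Q$.

**(S1)** ([17]; see also [10].) There is a universal constant $\kappa$ such that $c\,Q(\sup_t|(h\cdot S)_t|>c)\le\kappa E_Q[S_0]$ for every nonnegative càdlàg supermartingale $S$, every simple predictable $h$ with $|h|\le1$ and every $c>0$.

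**(S2)** (Mémin [16].) The stochastic integrals with respect to a fixed $\mathbb R^d$-valued semimartingale form a closed set in the semimartingale topology.

**(S3)** (Ansel and Stricker [1].) A stochastic integral with respect to a local martingale is a local martingale if its jumps are locally bounded above by an integrable random variable. By associativity, the same holds for integrals with respect to a $\sigma$-martingale.

We also use Fenchel's inequality in the two forms

$$u(s)\le\Phi(y)+sy,\qquad ay\le\Phi(y)+\hat u(a)\qquad(s\in\mathbb R,\ a,y\ge0).\tag{4}$$

### 2.1 On the function $\Gamma$

**Lemma 1** *(a) The functions $e$ and $\rho$ are continuous with values in $(0,1)$, and $\rho$ decreases strictly to $0$. There is $q<1$ such that $\rho(2a)\le q\rho(a)$ for all $a\ge1$.*

*(b) We have $\Gamma\ge\rho$. The function $\Gamma(a)/a$ is nonincreasing and $\Gamma(a)/\rho(a)$ is nondecreasing.*

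*(c) If $a<b\,\Gamma(a)/2$, then $\Gamma(a)/\rho(a)\le2/e(b)$.*

**Proof.** (a) Strict concavity gives

$$au'(a)<u(a)<au'(0)<\hat u(a)\qquad(a>0),\tag{5}$$

and shows that $\hat u(a)/a$ is strictly increasing. Together with $u'(+\infty)=0$, this proves the first sentence.

By (1) there is $p>1$ such that $\hat u(a)/a^p$ is increasing for large $a$. Now $\rho(2a)/\rho(a)\le2\hat u(a)/\hat u(2a)$. The right side is continuous, smaller than $1$, and at most $2^{1-p}$ for large $a$. Its supremum over $a\ge1$ is the required $q$.

(b) The first claim follows from $e<1$. Since $\rho(a)/a$ is decreasing, the other two follow by dividing the expression that defines $\Gamma$ by $a$ and by $\rho(a)$, respectively.

(c) We have $\Gamma(a)\le a/b+\rho(a)/e(b)\le\Gamma(a)/2+\rho(a)/e(b)$. ■

**Proof of Proposition 1.** We use the formula

$$\frac{\rho(a)}{e(b)}=\frac ab\cdot\frac{u'(a)\,u(b)}{u'(b)\,\hat u(a)}.\tag{6}$$

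(a) Assume $L(u)$ and choose $c>1$ with $\Gamma(a)\ge2/c$ for large $a$. Taking $b=ca$ gives $\rho(a)/e(ca)\ge1/c$, that is,

$$\frac{u'(ca)\hat u(a)}{u'(a)}\le u(ca).\tag{7}$$

Since $u(ca)\le cau'(0)$ and $\hat u(a)/a\to+\infty$, it follows that $u'(ca)\le u'(a)/(2c)$ for large $a$. Thus the integrals of $u'$ over $[c^k,c^{k+1}]$ are $O(2^{-k})$, and $u$ is bounded above. Now (7) gives (3).

Conversely, suppose that $u'(ca)\hat u(a)\le Cu'(a)$ for large $a$. Then $u'(ca)\le u'(a)/c$ for large $a$. If $b'$ is large and $c^kb'\le b<c^{k+1}b'$ with $k\geq0$, we get

$$bu'(b)\le c^{k+1}b'u'(c^kb')\le c\,b'u'(b').$$

Take $b'=ca$. For $b\ge ca$, formula (6) then gives $\rho(a)/e(b)\ge u(1)/(c^2C)$. For $b\le ca$ we have $a/b\ge1/c$. Hence $L(u)$ holds.

(b) Apply Cauchy's condensation test to the nonincreasing function $\Gamma(a)/a$.

(c) Let $a$ be large and write $\beta=\beta(a)$. Then $\beta>a$ and $\rho(a)=au'(\beta)$. The choice $b=\beta$ gives $\Gamma(a)\le(1+u(+\infty))\,a/\beta$. If $b\le\beta$, then $a/b\ge a/\beta$. If $b\ge\beta$, then

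$$\frac{\rho(a)}{e(b)}=\frac{au'(\beta)u(b)}{bu'(b)}\ge u(1)\,\frac a\beta .$$

So $\Gamma(a)$ lies between two positive multiples of $a/\beta(a)$.

(d) There is $k>0$ such that $u'(a)/u'(b)\le(2b/a)^k$ whenever $b\ge a$ and $a$ is large. Let $p>1$ be as in the proof of Lemma 1, and take $b=a^{1+\eta}$ with $0<\eta k<p-1$. By (5) and (6),

$$\Gamma(a)\le a^{-\eta}+O(a^{1-p+\eta k}).$$

So the integral in $I(u)$ converges. ■

### 2.2 On the optimal wealth process

In this subsection the market is viable, $x$ is fixed and $g\triangleq x+f_x$.

**Lemma 2** *Let $g_n\in x+K_\Phi$ satisfy $u^-(g_n)\in L^1(P)$ and $Eu(g_n)\to U(x)$. Then:*

*(a) $(g_n^-)$ is uniformly integrable under every $Q\in M_\Phi$;*

*(b) $g_n\to g$ in $L^1(Q_x)$.*

*In particular, any element of $K_\Phi$ that attains $U(x)$ equals $f_x$, $Q_x$-a.s.*

**Proof.** (a) By (4),

$$u(g_n^+)\le\Phi(\varphi_x/2)+\tfrac12\varphi_xg_n^+,\qquad\varphi_xg_n^-\le\Phi(\varphi_x)+\hat u(g_n^-).$$

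Also $E_{Q_x}[g_n^+]\le x+E_{Q_x}[g_n^-]$. Using (2), we find a finite constant $C$ such that

$$Eu(g_n)=Eu(g_n^+)-E\hat u(g_n^-)\le C-\tfrac12E\hat u(g_n^-).$$

Hence $C'\triangleq\sup_nE\hat u(g_n^-)<+\infty$. For $Q\in M_\Phi$ and $\mu,c>0$, (4) gives

$$E_Q\big[g_n^-1_{\{g_n^->c\}}\big]\le\frac1\mu\Big(E\big[\Phi(\mu\varphi)1_{\{g_n^->c\}}\big]+C'\Big).$$

Here $\Phi(\mu\varphi)\in L^1(P)$ by (2), and $P(g_n^->c)\le C'/\hat u(c)$. Take the supremum over $n$, let $c\to+\infty$, and then let $\mu\to+\infty$.

(b) The random variable $\Delta_n\triangleq\Phi(\lambda_x\varphi_x)+\lambda_x\varphi_xg_n-u(g_n)$ is nonnegative. By Theorem 1,

$$E\Delta_n+\lambda_x\big(x-E_{Q_x}[g_n]\big)=U(x)-Eu(g_n)\to0 .$$

Both terms on the left are nonnegative. So $E\Delta_n\to0$ and $E_{Q_x}[g_n]\to x=E_{Q_x}[g]$.

On $\{\varphi_x>0\}$ we have $\Delta_n=u(g)+u'(g)(g_n-g)-u(g_n)$. Strict concavity therefore gives $g_n\to g$ in $Q_x$-probability. By (a), $g_n^-\to g^-$ in $L^1(Q_x)$. It follows that $E_{Q_x}[g_n^+]\to E_{Q_x}[g^+]$, and Scheffé's lemma concludes the proof. The last assertion is the case of a constant sequence. ■

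**Proposition 2** *Statement i) of Theorem 2 holds.*

**Proof.** By Theorem 1 there are admissible $H^n$ such that the terminal values $g_n$ of $W^n\triangleq x+H^n\cdot X$ satisfy $Eu(g_n)\to U(x)$. Each $W^n$ is a supermartingale under every $Q\in M$. Stochastic integrals are preserved under an absolutely continuous change of measure, so we may work under $Q_x$, with the completed filtration.

Let $W_t\triangleq E_{Q_x}[g\mid\mathcal F_t]$. By Lemma 2 (b), $W_T=g$. Write

$$W^n_t-W_t=\big(W_t^n-E_{Q_x}[g_n\mid\mathcal F_t]\big)+E_{Q_x}[(g_n-g)^+\mid\mathcal F_t]-E_{Q_x}[(g_n-g)^-\mid\mathcal F_t].$$

The three processes on the right are nonnegative supermartingales. By Lemma 2 (b), their initial values tend to $0$ in $L^1(Q_x)$. Thus $W_0=x$, and (S1) shows that $W^n\to W$ in the semimartingale topology. By (S2), $W=x+H\cdot X$ for some $H$.

Now let $Q\in M_\Phi$. Since $Q\ll Q_x$, we have $W^n_t\to W_t$ in $Q$-probability for each $t$. Moreover $(W_t^n)^-\le E_Q[g_n^-\mid\mathcal F_t]$, and the right side is uniformly integrable by Lemma 2 (a). Hence $W^n_t\wedge c\to W_t\wedge c$ in $L^1(Q)$ for each $c>0$, so $W\wedge c$ is a $Q$-supermartingale. Let $c\to+\infty$ and use monotone convergence. ■

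### 2.3 A maximal inequality

No market is involved in this subsection or the next. We assume only the following.

**Hypothesis (H).** $Q\ll R\ll P$ are probabilities, $\varphi=dQ/dP$, and $W$ is a càdlàg $R$-martingale with $W_0=x$. The random variable $g$ equals $W_T$ on $\{dR/dP>0\}$ and $+\infty$ elsewhere. For some $\lambda>0$,

$$u'(g)=\lambda\frac{dR}{dP},\qquad Eu(g^+)<+\infty,\qquad E\Phi(\varphi)<+\infty,\qquad E_Q[g^+]<+\infty.$$

Let $W^*\triangleq\sup_{t\le T}W_t$ on $\{g<+\infty\}$, where $P$ and $R$ have the same null sets. Let $W^*\triangleq0$ on the $R$-null set $\{g=+\infty\}$.

**Lemma 3** *Under (H), if $0<2a\le w$, then*

$$\hat u(a)\,P(W^*>w,\ g\le a)\le\frac{2a}{w\rho(a)}\,E\big[e(g)u(g)1_{\{w<g<+\infty\}}\big].$$

**Proof.** Let $\tau=\inf\{t\le T\mid W_t>w\}$, with $\inf\emptyset=+\infty$. The event $A\triangleq\{W^*>w\}$ equals $\{\tau\le T\}$, $R$-a.s., and $W_\tau\ge w$ on $A$. Optional sampling gives $E_R[(g-w)1_A]\ge0$. Hence

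$$\lambda E_R[(w-g)^+1_A]\le\lambda E_R[(g-w)^+].$$

On $\{g\le a\}$ we have $w-g\ge w/2$ and $\lambda\,dR/dP\ge u'(a)$. Therefore

$$\frac w2\,u'(a)\,P(A\cap\{g\le a\})\le E\big[gu'(g)1_{\{w<g<+\infty\}}\big].$$

It remains to substitute $gu'(g)=e(g)u(g)$ and $\hat u(a)/u'(a)=a/\rho(a)$. ■

**Theorem 3** *Assume (H). Let $\varepsilon_j\in[0,1/2]$, $j\ge0$, and $c>0$ satisfy*

$$\sum_{j\,:\,2^j<\varepsilon_jb}\frac{\varepsilon_j}{\rho(2^j)}\le\frac c{e(b)}\qquad\text{for all }b>0.\tag{8}$$

*Put $v_j\triangleq2^j/\varepsilon_j$, with $v_j=+\infty$ if $\varepsilon_j=0$. Then*

$$\sum_{j\ge0}2^j\,Q(W^*>v_j)\le2E_Q[g^+]+2E\Phi(\varphi)+4c\,Eu(g^+).\tag{9}$$

**Proof.** Let $\alpha$ be the largest $2^j$ for which $W^*>v_j$, and let $\alpha=0$ if there is none. It is finite because $v_j\ge2^{j+1}$. Summing a geometric series shows that the left side of (9) is at most $2E_Q[\alpha]$.

On $\{g>\alpha\}$ we have $\alpha\varphi\le g^+\varphi$, and on $\{g\le\alpha\}$ we use (4). This gives

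$$E_Q[\alpha]\le E_Q[g^+]+E\Phi(\varphi)+E\big[\hat u(\alpha)1_{\{g\le\alpha\}}\big].$$

To bound the last term, apply Lemma 3 with $a=2^j$ and $w=v_j$ whenever $\varepsilon_j>0$. Then apply (8) with $b=g$:

$$\begin{aligned}E\big[\hat u(\alpha)1_{\{g\le\alpha\}}\big]&\le\sum_j\hat u(2^j)\,P(W^*>v_j,\ g\le2^j)\\&\le2E\Big[e(g)u(g)1_{\{0<g<+\infty\}}\sum_{j\,:\,v_j<g}\frac{\varepsilon_j}{\rho(2^j)}\Big]\le2c\,Eu(g^+).\end{aligned}$$

This proves (9). ■

### 2.4 Consequences of the conditions $L(u)$ and $I(u)$

**Proposition 3** *Assume (H).*

*(a) If $L(u)$ holds, then $W^*\in L^1(Q)$. If in addition $W-x$ is, under $Q$, a stochastic integral with respect to a $\sigma$-martingale, then $E_Q[g]\ge x$.*

*(b) If $I(u)$ holds, then $\liminf_{w\to+\infty}w\,Q(W^*>w)=0$. If in addition $W$ is a continuous $Q$-local martingale, then $E_Q[g]\ge x$.*

**Proof.** Write $\rho_j=\rho(2^j)$, $\Gamma_j=\Gamma(2^j)$, $s_j=\Gamma_j/\rho_j$ and $s_{-1}=0$. By Lemma 1, $\rho_{j+1}\le q\rho_j$ and $(s_j)$ is nondecreasing.

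In both parts we choose $\varepsilon_j\le\frac12\min(1,\Gamma_j)$. For a given $b$ the sum in (8) has finitely many terms, and we may assume that it is not empty. Let $J$ be its largest index. Then $2^J<b\,\Gamma_J/2$, so Lemma 1 (c) gives

$$s_J\le2/e(b).\tag{10}$$

(a) Since every $\Gamma_j$ is positive, $L(u)$ implies that $\varepsilon\triangleq\frac12\min(1,\inf_j\Gamma_j)>0$. Take $\varepsilon_j=\varepsilon$ for all $j$. By (10),

$$\sum_{j\le J}\frac\varepsilon{\rho_j}\le\frac\varepsilon{(1-q)\rho_J}\le\frac{s_J}{2(1-q)}\le\frac1{(1-q)e(b)}.$$

So (8) holds, and Theorem 3 gives $\sum_j2^jQ(\varepsilon W^*>2^j)<+\infty$. Since $W^*\ge x$, $Q$-a.s., this proves $W^*\in L^1(Q)$.

Under the additional assumption, the jumps of $W$ are at most $W^*+n$ up to and including the first time at which $|W|$ exceeds $n$. By (S3), $W$ is a $Q$-local martingale. It is bounded above by the integrable variable $W^*$. Fatou's lemma along a localizing sequence gives $E_Q[g]\ge x$.

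(b) Let $d_j\triangleq\rho_j(s_j-s_{j-1})\in[0,\Gamma_j]$ and $\varepsilon_j\triangleq\frac12\min(1,d_j)$. By (10),

$$\sum_{j\le J}\frac{\varepsilon_j}{\rho_j}\le\frac12\sum_{j\le J}(s_j-s_{j-1})=\frac{s_J}2\le\frac1{e(b)}.$$

So (8) holds, and Theorem 3 gives

$$\sum_{j\,:\,\varepsilon_j>0}\varepsilon_j\,v_j\,Q(W^*>v_j)<+\infty.\tag{11}$$

On the other hand, $d_0=\Gamma_0$ and $d_j\ge\Gamma_j-q\Gamma_{j-1}$ for $j\ge1$. Hence

$$\sum_{j\le N}d_j\ge(1-q)\sum_{j\le N}\Gamma_j ,$$

which tends to $+\infty$ by Proposition 1 (b). It follows that $\sum_j\varepsilon_j=+\infty$. Since $v_j\to+\infty$, (11) forces $\liminf_{w\to+\infty}wQ(W^*>w)=0$.

Suppose now that $W$ is a continuous $Q$-local martingale. For $w>x^+$ let $\tau=\inf\{t\mid W_t>w\}\wedge T$. The stopped process $W^\tau$ is bounded above by $w$, so Fatou's lemma gives

$$x\le E_Q[W_\tau]=w\,Q(W^*>w)+E_Q\big[g1_{\{W^*\le w\}}\big].$$

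Let $w\to+\infty$ along a sequence on which the first term on the right tends to $0$. ■

**Remark 1** Hypothesis (H) does not mention admissibility. Proposition 3 therefore turns the $Q$-supermartingale property into the $Q$-martingale property for any optimal wealth process that satisfies its assumptions, whichever class of strategies produced it.

### 2.5 Markets in which the martingale property fails

Fix $x\in\mathbb R$. The wealth in our examples moves in stages. Stage $n$ starts at the level $w_n$. It ends with a final payment $a_n$, with a final payment $b_n$, or with a move to the next level $w_{n+1}$.

**Definition 2** *A ladder is a sequence $(a_n,w_n,b_n)_{n\ge1}$ such that*

- *$a_1=x-1$ and $w_1=x<w_2=b_1$;*
- *$1\le a_n<a_{n+1}$ and $a_n<w_n\le\min(b_n,w_{n+1})$ for $n\ge2$, and $a_n\to+\infty$;*
- *the following series converges:*

$$\sum_{n\ge2}\left(\frac{a_n}{w_n}+\frac{\rho(a_n)}{e(b_n)}\right)<+\infty.\tag{12}$$

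*It is of jump type if $b_n=2w_n$ for all $n\ge2$, and of continuous type if $b_n=w_{n+1}$ for all $n\ge2$.*

**Lemma 4** *If $L(u)$ fails, there is a ladder of jump type. If $I(u)$ fails, there is a ladder of continuous type.*

**Proof.** Suppose that $L(u)$ fails. Choose inductively $a_2>\max(1,x)$, $a_{n+1}>b_n$, and $b_n$ such that

$$\frac{a_n}{b_n}+\frac{\rho(a_n)}{e(b_n)}\le2^{-n},\qquad n\ge2.$$

Then $b_n\ge4a_n$, and $w_n\triangleq b_n/2$ has all the required properties.

Suppose that $I(u)$ fails. By Proposition 1 (b) there are $b_j'>0$ such that

$$\sum_{j\ge0}\left(\frac{2^j}{b'_j}+\frac{\rho(2^j)}{e(b'_j)}\right)<+\infty.$$

Let $\bar b_j=\max_{i\le j}b_i'$. Clearly $\sum_j2^j/\bar b_j<+\infty$. By Lemma 1 (a),

$$\sum_j\frac{\rho(2^j)}{e(\bar b_j)}\le\sum_j\sum_{i\le j}\frac{\rho(2^j)}{e(b_i')}\le\frac1{1-q}\sum_i\frac{\rho(2^i)}{e(b_i')}<+\infty.$$

For $n\ge2$ put $a_n=2^{n+N}$, $b_n=\bar b_{n+N}$ and $w_n=\bar b_{n+N-1}$. Then (12) holds. If $N$ is large enough, then also $w_2>x$ and $a_n<w_n$ for all $n\ge2$. ■

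**Proposition 4** *Given a ladder of either type, there is a viable market with $d=1$ and $|X|\le1$ in which $f_x\in K$ and $E_Q[f_x]<0$ for some martingale measure $Q\in M_\Phi\cap\mathbb P$. If the ladder is of continuous type, $X$ is continuous.*

**Proof.** We first construct two martingale measures $R$ and $R'$, and only afterwards the probability $P$.

*Step 1: the terminal laws.* Let $r_1=1$ and $r_n=\rho(a_n)$ for $n\ge2$. By Lemma 1, $r_n$ decreases strictly to $0$. Put

$$\pi_n=\frac{r_{n+1}}{r_n},\qquad h_n=\frac{w_n-a_n}{w_{n+1}-a_n},\qquad k_n=\frac{w_n-a_n}{b_n-a_n},\qquad m_n=\prod_{i<n}h_i .$$

Then $\pi_n\in(0,1)$ and $h_n,k_n\in(0,1]$. Since $w_n=h_nw_{n+1}+(1-h_n)a_n$,

$$m_nw_n-m_{n+1}w_{n+1}=m_n(1-h_n)a_n.\tag{13}$$

For $n\ge2$ this gives

$$m_nw_n(1-a_n/w_n)\le m_{n+1}w_{n+1}\le m_nw_n .$$

By (12), the sequence $(m_nw_n)_{n\ge2}$ decreases to a limit $\delta>0$. In particular $m_n\to0$.

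Consider a partition of $\Omega$, up to a null set, into events $D_n^-,D_n^+$, $n\ge1$, and let $A_n=\bigcup_{i\ge n}(D_i^-\cup D_i^+)$. The space will be specified in Step 2. Let $g=a_n$ on $D_n^-$ and $g=b_n$ on $D_n^+$. We prescribe

$$\begin{aligned}R(D_n^-)&=r_nm_n\big[\pi_n(1-h_n)+(1-\pi_n)(1-k_n)\big],&R(D_n^+)&=r_nm_n(1-\pi_n)k_n,\\R'(D_n^-)&=m_n(1-h_n),&R'(D_n^+)&=0 .\end{aligned}\tag{14}$$

The sums telescope to $R(A_n)=r_nm_n$ and $R'(A_n)=m_n$, so both measures have mass one.

We take the density $Y=dR'/dR$ to be constant on each set of the partition. Then

$$Y=0\ \text{ on }D_n^+,\qquad Y\le2/r_n\ \text{ on }D_n^-.\tag{15}$$

Indeed, if $k_n=h_n$ then $Y=1/r_n$ a.s. on $D_n^-$. Otherwise $n\ge2$ and $b_n=2w_n$. In that case $k_n<1/2$, and the bracket in (14) is at least $(1-h_n)/2$.

Next, $w_n=k_nb_n+(1-k_n)a_n$ and (13) give

$$a_nR(D_n^-)+b_nR(D_n^+)=r_nm_nw_n-r_{n+1}m_{n+1}w_{n+1}.$$

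We sum this identity and (13), using $r_nm_nw_n\to0$ and $m_nw_n\to\delta$. This yields

$$E_R[g\mid A_n]=w_n,\qquad E_R[g]=x,\qquad E_{R'}[g]=x-\delta.\tag{16}$$

*Step 2: the filtration.* Fix $0=t_0<t_1<\dots$ with $t_n\uparrow T$. We construct a filtration for which $W_t\triangleq E_R[g\mid\mathcal F_t]$ has the following two properties, for every $n\geq1$:

- $W_{t_{n-1}}=w_n$ on $A_n$, while off $A_n$ we have $W_t=g$ for all $t\ge t_{n-1}$;
- $W$ is an $R'$-martingale on $[0,t_n]$.

*Jump type.* Let $\Omega$ be countable, with the sets $D_n^\pm$ as its points. For $t\in[t_{n-1},t_n)$ let $\mathcal F_t$ be generated by the $D_i^\pm$ with $i<n$, and let $\mathcal F_T=\mathcal F$ contain all sets. The first property follows from (16). Under $R'$, given $A_n$, the process jumps at time $t_n$ from $w_n$ to $w_{n+1}$ with probability $h_n$, and to $a_n$ otherwise. This proves the second property.

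*Continuous type.* Here $k_n=h_n$ for all $n$. Let $B$ be a Brownian motion under $R$, with its augmented filtration, and choose $t_n'\in(t_{n-1},t_n)$. Let $G_n$ be an event of probability $h_n$ determined by $B_{t_n'}-B_{t_{n-1}}$. Let $G_n'$ be an event of probability $\pi_n$ determined by $B_{t_n}-B_{t_n'}$. Starting from $A_1=\Omega$, put

$$D_n^-=A_n\setminus G_n,\qquad D_n^+=(A_n\cap G_n)\setminus G_n',\qquad A_{n+1}=A_n\cap G_n\cap G_n'.$$

These events have the $R$-probabilities in (14). Define $R'$ by the density $Y=\sum_nr_n^{-1}1_{D_n^-}$, and let $Y_t=E_R[Y\mid\mathcal F_t]$.

Off $A_n$, both $g$ and $Y$ are known at time $t_{n-1}$. On $A_n$ they are functions of the events $G_i,G_i'$ with $i\ge n$, which are independent of $\mathcal F_{t_{n-1}}$. With (16), this gives the first property. It also gives $Y_{t_{n-1}}=R'(A_n)/R(A_n)=1/r_n$ on $A_n$.

We have $W_{t_n}=a_n$ on $D_n^-$ and $W_{t_n}=b_n=w_{n+1}$ on $A_n\cap G_n$. So $W_{t_n}$ is $\mathcal F_{t_n'}$-measurable, and $W$ is constant on $[t_n',t_n]$. Moreover $Y_{t_n'}=1/r_n$ on $D_n^-$, and $Y_{t_n'}=\pi_n/r_{n+1}=1/r_n$ on $A_n\cap G_n$. So $Y_{t_n'}=Y_{t_{n-1}}$, and $(Y_t)$ is constant on $[t_{n-1},t_n']$.

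The two martingales therefore have zero covariation. Both are bounded on $[0,t_n]$, so their product is an $R$-martingale there. This proves the second property. Finally, $W$ is continuous because the filtration is Brownian.

*Step 3: the price process.* Let $c_n=2^n\big(1+\max(b_n,w_{n+1})-a_n\big)$ and

$$X_t\triangleq\sum_{n\ge1}c_n^{-1}\big(W_{t\wedge t_n}-W_{t\wedge t_{n-1}}\big).$$

On $A_n$, the process $W$ stays in $[a_n,\max(b_n,w_{n+1})]$ during $[t_{n-1},t_n]$. Hence the $n$-th term is bounded by $2^{-n}$. By Step 2 it is a martingale under both $R$ and $R'$. So $|X|\le1$, $X$ is a martingale on $[0,T]$ under both measures, and $X$ is continuous if $W$ is.

The process $W$ has no jump at $T$. By associativity of the stochastic integral, $H=\sum_nc_n1_{(t_{n-1},t_n]}$ is $X$-integrable and $W=x+H\cdot X$. Since $W\ge\min(x-1,1)$, we have $g-x\in K$ for any choice of $P\sim R$.

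*Step 4: the probability $P$.* For $n\ge2$, (5) and $k_n\le w_n/b_n$ give

$$r_n\frac{u(a_n)}{u'(a_n)}=\frac{a_nu(a_n)}{\hat u(a_n)}\le a_n,\qquad k_n\frac{u(b_n)}{u'(b_n)}\le\frac{w_n}{e(b_n)}.$$

Hence, by (14) and (12),

$$E_R\left[\frac{u(g)}{u'(g)}1_{A_2}\right]\le\sum_{n\ge2}m_nw_n\left(\frac{a_n}{w_n}+\frac{\rho(a_n)}{e(b_n)}\right)<+\infty .$$

On $A_2$ we have $u(g)\ge u(1)>0$, and off $A_2$ the variable $g$ takes only two values. So $1/u'(g)\in L^1(R)$. Define $P\sim R$ by

$$\frac{dP}{dR}=\frac\lambda{u'(g)},$$

where $\lambda>0$ is the normalizing constant.

Then $u(g)\in L^1(P)$, and $\Phi(\lambda\,dR/dP)=u(g)-gu'(g)\in L^1(P)$. By (2), $R\in M_\Phi\cap\mathbb P$. For $f\in K$, concavity and (16) give

$$Eu(x+f)\le Eu(g)+\lambda E_R[x+f-g]\le Eu(g)<u(+\infty).$$

So the market is viable, and $g-x\in K$ attains $U(x)$ by Theorem 1. Since $Q_x\sim P$, Lemma 2 shows that $f_x=g-x$.

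*Step 5: the measure $Q$.* Let $Q=(R+R')/2$. This is a martingale measure equivalent to $P$, and $E_Q[f_x]=-\delta/2<0$ by (16). It remains to show that $Q\in M_\Phi$.

Put

$$y\triangleq\frac\lambda2\frac{dQ}{dP}=\frac14(1+Y)\,u'(g).$$

For $n\ge2$, (15) gives $1+Y\le3/\rho(a_n)$ on $D_n^-$ and $1+Y=1$ on $D_n^+$. Together with (5), this yields

$$\frac{u'(g)}4\le y\le\frac{\hat u(g)}g\qquad\text{on }A_2 .$$

On $A_2$ we can therefore bound $u(s)-sy$ in three ranges:

- for $s\ge0$, it is at most $\Phi(u'(g)/4)$;
- for $-g\le s<0$, it is at most $gy$;
- for $s<-g$, it equals $|s|y-\hat u(|s|)\le0$, because $\hat u(a)/a$ is increasing.

Consequently

$$\Phi(y)\le\Phi\left(\frac\lambda4\frac{dR}{dP}\right)+gy\qquad\text{on }A_2 .$$

The first term is $P$-integrable by (2). The second is $P$-integrable because $g\in L^1(Q)$. Off $A_2$, the variable $y$ takes two positive values. Hence $E\Phi(y)<+\infty$, and (2) gives $Q\in M_\Phi$. ■

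### 2.6 Proof of Theorem 2

i) This is Proposition 2. Together with Theorem 1, it shows that Hypothesis (H) holds with $R=Q_x$, $\lambda=\lambda_x$, $g=x+f_x$ and any $Q\in M_\Phi$. Since $Q\ll Q_x$, the representation $W=x+H\cdot X$ also holds under $Q$.

ii) Proposition 3 (a) gives $\sup_tW_t\in L^1(Q)$ for all $Q\in M_\Phi$, and $E_Q[W_T]\ge x$ for all $Q\in M_\Phi^\sigma$. By i), $W$ is a $Q$-supermartingale starting at $x$. For $Q\in M^\sigma_\Phi$ its expectation is therefore constant, so it is a martingale.

iii) If $X$ is continuous, it is a continuous local martingale under each $Q\in M_\Phi$, and so is $W$. Proposition 3 (b) gives $E_Q[W_T]\ge x$, and we conclude as in ii).

iv) and v) Lemma 4 and Proposition 4 provide the markets. In each of them $Q_x\sim P$, so by Lemma 2 the only element of $K_\Phi$ that attains $U(x)$ is $f_x$. Since $E_Q[f_x]<0$ for a measure $Q\in M_\Phi^\sigma$, it does not belong to $K_\Phi^0$. ■
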